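# Regularization can raise the order of convergence of piecewise constant discretizations of bang-bang control problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a discretized bang-bang control problem can be more accurate with regularization than without it. We consider linear-quadratic problems with constant control bounds and a regular switching surface, discretized by piecewise constant controls. For a Tikhonov term centered between the bounds, the errors of the state, the adjoint state, and a post-processed control are $O(\alpha^2+h^2/(\alpha+h))$, up to the error in solving the state and adjoint equations. Thus $\alpha=h^{2/3}$ gives the order $4/3$. For the Poisson equation controlled in an interior subdomain, we prove matching lower bounds for the state and the adjoint state on suitable quasi-uniform meshes. The unregularized scheme has worst-case order one, and no convex pointwise penalty chosen before the mesh has worst-case order above $4/3$. On meshes that are periodic near an interior switching surface, smoother penalties reach every order below two.

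**Keywords.** Bang-bang control, Tikhonov regularization, parameter choice, superconvergence, order barrier.

**AMS classification.** 49M25, 49K20, 65N15

## 1 Introduction

This article concerns the effect of regularization on the accuracy of discretized bang-bang problems. The continuous problem is to minimize

$$\frac12\|Su-z\|_Y^2 \tag{P}$$

over $U_{ad}:=\{u\in L^2(D):\ |u|\le1\text{ a.e.}\}$. Here $Y$ is a Hilbert space, $z\in Y$, and $S:L^2(D)\to Y$ is linear and bounded. For a solution $u_0$, the state is $y_0:=Su_0$ and the adjoint state is $p_0:=S^*(y_0-z)$.

Let $S_h$ approximate $S$, and let $j:[-1,1]\to\mathbb R$ be convex and continuous. The discrete problem is to minimize

$$\frac12\|S_hu-z\|_Y^2+\int_Dj(u)\,dx \tag{P$_{j,h}$}$$

over all $u\in U_{ad}$ that are constant on the cells of a mesh of size $h$. The main example is the Tikhonov term $j(u)=\frac\alpha2u^2$. Other constant bounds reduce to $\pm1$ by an affine substitution, under which this term is centered at their midpoint. For a discrete solution $u_h$ we put

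$$y_h:=S_hu_h,\qquad p_h:=S_h^*(y_h-z),\qquad \tilde u_h:=-\operatorname{sign}p_h,$$

and we study the error

$$\mathcal E_h:=\|y_0-y_h\|_Y+\|p_0-p_h\|_{L^\infty(D)}+\|u_0-\tilde u_h\|_{L^1(D)}. \tag{1.1}$$

We first recall what is known. For the variational discretization, in which the controls are not discretized, Deckelnick and Hinze [5] treated the case $\alpha=0$ and obtained rates up to almost second order. D. Wachsmuth [13] showed that these rates survive if $\alpha$ is proportional to the $L^\infty$-discretization error, essentially $\alpha\sim h^2$, and called this choice optimal because it matches $\alpha=0$. Refinements and parabolic problems are treated in [11, 12]. If the set $\{|p_0|\le\epsilon\}$ has measure $O(\epsilon)$, these works bound the regularization error of the state by $O(\alpha)$.

For piecewise constant controls, Casas, D. Wachsmuth and G. Wachsmuth [4] proved first order convergence and showed that $\alpha\sim h$ gives the same order as $\alpha=0$. The estimates of Casas and Mateos [3] and of Jork [6] for such controls are also of at most first order. These three papers allow nonlinear equations and assume less about the switching set than we do.

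In this literature the unregularized scheme is the benchmark. We ask whether a positive parameter can *beat* it, and by how much. For piecewise constant controls and a regular switching surface we prove

$$\mathcal E_h\le c\Big(\alpha^2+\frac{h^2}{\alpha+h}+\delta(h)\Big),$$

where $\delta(h)$ measures the error of $S_h$ (Theorem 2.4). This leads to the much larger parameter $\alpha=h^{2/3}$ and to the order $4/3$. On periodic meshes, smoother penalties give almost second order (Theorem 3.2).

If the range of $S^*$ contains the test functions, the first two terms are sharp for the state in the worst case over quasi-uniform meshes. In the same sense, $4/3$ is an order barrier for all convex penalties (Theorem 4.3), and a Tikhonov term that is not centered gains nothing (Corollary 4.4). Section 5 applies these results to the Poisson equation, including the test problem of [13].

Some ingredients have precedents. Post-processing through the adjoint state is due to Meyer and Rösch [7] for fixed $\alpha>0$. Splitting the quadrature error of a smoothed step function into a part governed by moments and a part governed by smoothness is familiar from level set methods, see Tornberg [10]. A similar cancellation between the two sides of an interface gives second order asymptotics in semi-discrete entropic optimal transport [2].

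### Notation

We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $L^1(D)$ and $L^\infty(D)$, $(\cdot,\cdot)$ for the inner product of $L^2(D)$, and $|A|$ for Lebesgue measure. We set $K:=S^*S$ and $\operatorname{sign}0:=0$. Constants $c,C>0$ do not depend on $\alpha$, $h$, or the individual mesh.

### 1.1 Standing assumptions

The set $D\subset\mathbb R^n$ is a bounded polyhedral Lipschitz domain, and $S^*$ is bounded from $Y$ to $X:=W^{2,1}(D)\cap L^\infty(D)$. A mesh is a finite partition of $D$ into convex cells of diameter at most $h\le1$, and $\Pi_h$ denotes averaging over the cells.

The bounded linear operator $S_h:L^2(D)\to Y$ may depend on the mesh. We assume that

$$\|(S-S_h)u\|_Y+\|S^*(Su-z)-S_h^*(S_hu-z)\|_\infty\le\delta(h)\qquad\forall u\in U_{ad}. \tag{1.2}$$

By convexity and weak compactness, both problems have solutions, and their states and adjoint states are unique.

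### 1.2 Optimality conditions

The variational inequality for (P) gives $u_0=-\operatorname{sign}p_0$ wherever $p_0\ne0$. For the discrete problem put

$$\Phi(t):=\max_{|v|\le1}\big(tv-j(-v)\big).$$

This function is convex, and $\Phi(t)-|t|$ is bounded. Hence $\nu:=\Phi''/2$ is a probability measure, and

$$\phi(t):=\int\operatorname{sign}(t-\tau)\,d\nu(\tau)\in\partial\Phi(t).$$

**Proposition 1.1.** *Every solution of* (P$_{j,h}$) *satisfies*

$$-u_h\in\partial\Phi(\Pi_hp_h). \tag{1.3}$$

*In particular, if $|\Pi_hp_h-t|<\eta$ on a cell, then on this cell*

$$|u_h+\phi(t)|\le\phi(t+\eta)-\phi(t-\eta). \tag{1.4}$$

*Proof.* By the first order condition, the value of $u_h$ on each cell minimizes $v\,\Pi_hp_h+j(v)$ over $[-1,1]$. This is (1.3). By monotonicity of $\partial\Phi$, both $-u_h$ and $\phi(t)$ lie in $[\phi(t-\eta),\phi(t+\eta)]$. ∎

We call $\theta:\mathbb R\to[-1,1]$ a *profile* if it is odd, Lipschitz continuous, strictly increasing on $[-1,1]$, equal to $1$ on $[1,\infty)$, and $\theta'$ has bounded variation. For $\alpha\ge0$ it defines the penalty

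$$j(u)=\alpha\int_0^u\theta^{-1}(v)\,dv. \tag{1.5}$$

Then $\phi(t)=\theta(t/\alpha)$ if $\alpha>0$, and $\phi=\operatorname{sign}$ if $\alpha=0$. The Tikhonov term corresponds to $\theta=\operatorname{proj}_{[-1,1]}$.

### 1.3 Assumptions on the switching set

The first assumption is the usual measure condition, imposed at all levels near zero.

**Assumption 1.** We have $L:=\|\nabla p_0\|_\infty<\infty$, and there are $\kappa\in(0,1]$ and $t_0,c>0$ such that
$$|\{|p_0-t|\le\epsilon\}|\le c\,\epsilon^\kappa\qquad\text{for all }|t|\le t_0,\ \epsilon>0.$$

The second defines what we mean by a regular switching surface.

**Assumption 2.** We have $p_0\in W^{2,\infty}(D)$ and $\nabla p_0\neq0$ on $\Gamma:=\{x\in\bar D:\ p_0(x)=0\}$. The surface measure of $\{x\in\partial D:\ |p_0(x)|\le\epsilon\}$ is at most $c\,\epsilon$ for all $\epsilon>0$.

The last requirement holds, for instance, if $\Gamma\subset D$.

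**Lemma 1.2.** *Under Assumption 2 there are $t_0>0$ and a Lipschitz vector field $V$ with $V\cdot\nabla p_0=1$ on $\{|p_0|\le2t_0\}$. Moreover,*

$$\int_{\{|p_0-t|\le\epsilon\}}|g|\,dx\le c\,\epsilon\,\|g\|_{W^{1,1}(D)} \tag{1.6}$$

*for all $|t|\le t_0$, $\epsilon>0$, and $g\in W^{1,1}(D)$. In particular, Assumption 1 holds with $\kappa=1$.*

*Proof.* By compactness, $|\nabla p_0|\ge\gamma_0>0$ on $\{|p_0|\le2t_0\}$ for some $t_0>0$. The level sets of $p_0$ in this region are null sets. Take $V:=\nabla p_0/\max(|\nabla p_0|^2,\gamma_0^2)$.

It suffices to prove (1.6) for $\epsilon\le t_0$. With $H:=\operatorname{proj}_{[-\epsilon,\epsilon]}(p_0-t)$, its left side equals $\int_D|g|\,V\cdot\nabla H$. Now integrate by parts, and use $|H|\le\epsilon$ and the trace theorem. ∎

## 2 Error estimates on arbitrary meshes

In Sections 2 and 3 the penalty is (1.5) with a fixed profile. We compare $u_h$ with the piecewise constant control $w_h:=-\phi(\Pi_hp_0)$. Under Assumption 1,

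$$u_0-w_h=b+q,\qquad b:=\phi(p_0)-\operatorname{sign}p_0,\qquad q:=\phi(\Pi_hp_0)-\phi(p_0). \tag{2.1}$$

We measure both terms in the weak norm $\|v\|_*:=\sup\{(v,\psi):\|\psi\|_X\le1\}$. The assumption on $S^*$ gives

$$\|Sv\|_Y+\|Kv\|_\infty\le c\,\|v\|_*. \tag{2.2}$$

The first lemma shows that such weak estimates suffice.

**Lemma 2.1.** *Let Assumption 1 hold, and let $\eta>0$ satisfy $\eta\ge\|K(u_0-w_h)\|_\infty+\delta(h)$ and $\alpha+\eta\ge h$. Then*

$$\begin{aligned}
\|y_0-y_h\|_Y&\le\|S(u_0-w_h)\|_Y+\delta(h)+c\,\eta^{(1+\kappa)/2},\\
\|p_0-p_h\|_\infty&\le\eta+c\,\eta^{(1+\kappa)/2},\\
\|u_0-\tilde u_h\|_1&\le c\,\|p_0-p_h\|_\infty^\kappa .
\end{aligned}$$

*Proof.* Put $v:=u_h-w_h$, $e:=\Pi_h(p_h-p_0)$, and $g:=p_h-p_0-Kv$. Since

$$g=\big(p_h-S^*(Su_h-z)\big)+K(w_h-u_0),$$

we have $\|g\|_\infty\le\eta$. By (1.3) and monotonicity, $ev\le0$ pointwise. As $v$ is piecewise constant,

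$$\|Sv\|_Y^2=(e-g,v)\le\int_D(\eta-|e|)\,|v|\le\eta\int_{\{|e|<\eta\}}|v|.$$

On $\{|e|<\eta\}$, (1.4) gives $|v|\le\phi(\Pi_hp_0+\eta)-\phi(\Pi_hp_0-\eta)$. This difference is at most $c\eta/(\alpha+\eta)$, and it vanishes unless $|p_0|\le\alpha+\eta+Lh$. Assumption 1 and $h\le\alpha+\eta$ yield

$$\|Sv\|_Y^2\le c\,\eta^2(\alpha+\eta)^{\kappa-1}\le c\,\eta^{1+\kappa}.$$

The first two claims follow. The third holds because $\tilde u_h=u_0$ wherever $|p_0|>\|p_0-p_h\|_\infty$. ∎

The bound for the mesh term $q$ decreases as $\alpha$ grows.

**Lemma 2.2.** *Under Assumption 1, for $0\le\alpha\le t_0$,*
$$\|q\|_*\le c\,\frac{h^{1+\kappa}}{\alpha+h}.$$

*Proof.* If $\alpha\le h$, then $q$ vanishes outside $\{|p_0|\le(1+L)h\}$. Hence $\|q\|_1\le ch^\kappa$, which suffices. For $\alpha>h$ write

$$q=q_1+q_2,\qquad q_1:=\phi(\Pi_hp_0)-\Pi_h\phi(p_0),\qquad q_2:=\Pi_h\phi(p_0)-\phi(p_0).$$

The derivative $\theta''$ is a finite measure on $[-1,1]$, and

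$$\phi(t)=-1+\frac1\alpha\int(t-\alpha\tau)_+\,d\theta''(\tau).$$

For $|\tau|\le1$, the function $(\Pi_hp_0-\alpha\tau)_+-\Pi_h(p_0-\alpha\tau)_+$ is bounded by $Lh$. It vanishes on cells where $p_0-\alpha\tau$ does not change sign, and all other cells lie in $\{|p_0-\alpha\tau|\le Lh\}$. Therefore $\|q_1\|_1\le ch^{1+\kappa}/\alpha$.

Next, $\|q_2\|_\infty\le ch/\alpha$ and $\Pi_hq_2=0$. The Poincaré inequality on convex sets [1] gives $\|\psi-\Pi_h\psi\|_1\le\frac h2\|\nabla\psi\|_1$. Hence

$$|(q_2,\psi)|=|(q_2,\psi-\Pi_h\psi)|\le c\,\frac{h^2}\alpha\|\psi\|_X. \qquad ∎$$

In the regularization term $b$, the contributions from the two sides of $\Gamma$ cancel to leading order.

**Lemma 2.3.** *Under Assumption 2, $\|b\|_*\le c\,\alpha^2$ for $0\le\alpha\le t_0$.*

*Proof.* Let $F(t):=\int_{-\infty}^t(\phi(\tau)-\operatorname{sign}\tau)\,d\tau$. Then $|F|\le\alpha$, and $F$ vanishes outside $(-\alpha,\alpha)$ because the integrand is odd. We have $b=V\cdot\nabla(F(p_0))$, so that

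$$(b,\psi)=\int_{\partial D}F(p_0)\,\psi\,V\cdot\mathbf n-\int_DF(p_0)\operatorname{div}(\psi V).$$

The boundary term is bounded by $c\alpha^2\|\psi\|_\infty$ by Assumption 2. The volume term is bounded by

$$c\,\alpha\int_{\{|p_0|\le\alpha\}}(|\psi|+|\nabla\psi|)\le c\,\alpha^2\|\psi\|_{W^{2,1}(D)},$$

where we applied (1.6) to $\psi$ and its first derivatives. ∎

**Theorem 2.4.** *Let Assumption 2 hold. For every mesh and every $\alpha\in[0,t_0]$,*

$$\mathcal E_h\le c\Big(\alpha^2+\frac{h^2}{\alpha+h}+\delta(h)\Big).$$

*Proof.* Let $\eta:=C(\alpha^2+h^2/(\alpha+h))+\delta(h)$ with $C\ge1$ large. By (2.1), (2.2), and Lemmas 1.2, 2.2 and 2.3,

$$\|S(u_0-w_h)\|_Y+\|K(u_0-w_h)\|_\infty+\delta(h)\le\eta.$$

Moreover, $\alpha+h^2/(\alpha+h)\ge h$. Lemma 2.1 with $\kappa=1$ gives the claim. ∎

The theorem claims no improvement for $u_h$ itself. The gain in the control comes from passing to $\tilde u_h$.

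## 3 A-priori choice of the regularization parameter

Balancing the first two terms in Theorem 2.4 gives the following rule.

**Corollary 3.1.** *Let Assumption 2 hold, and let $\alpha=h^{2/3}\le t_0$. Then, on every mesh,*
$$\mathcal E_h\le c\,\big(h^{4/3}+\delta(h)\big).$$

For $\alpha=0$, $\alpha\sim h^2$, or $\alpha\sim h$, the theorem gives only first order. Section 4 shows that this difference is real.

More is possible on structured meshes. Let $\mathcal T_*$ be a fixed partition of $\mathbb R^n$ that consists of the translates, by a lattice $\Lambda$, of finitely many convex cells of diameter at most one. We call the meshes *periodic near $\Gamma$* if there is a fixed open set $N$ with $\Gamma\subset N\Subset D$ such that all cells meeting $N$ belong to $h\mathcal T_*$. We also use a profile of class $C^\infty(\mathbb R)$, for example one with $\theta'(t)=c\exp(-1/(1-t^2))$ on $(-1,1)$.

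**Theorem 3.2.** *Let Assumption 2 hold, let $\theta\in C^\infty(\mathbb R)$, and let the meshes be periodic near $\Gamma$. Fix an integer $m>n$ and take $\alpha=h^{m/(m+1)}$. Then, for small $h$,*

$$\mathcal E_h\le c_m\big(h^{2m/(m+1)}+\delta(h)\big).$$

*Proof.* Since $\alpha\ge h$, Lemmas 2.1 and 2.3 reduce the claim to $|(q,\psi)|\le c\alpha^2$ for $\|\psi\|_X\le1$. The function $q$ vanishes outside $\{|p_0|\le(1+L)\alpha\}$. After multiplication by a fixed cut-off function, we may therefore assume that $\psi$ is supported in a fixed compact subset of $N$.

Let $\bar p$ and $\bar\psi$ be the mollifications of $p_0$ and $\psi$ with an even kernel of radius $\alpha$. Then $\|\bar\psi\|_\infty\le c$, and for $k\ge1$

$$\|\bar p-p_0\|_{L^\infty(N)}+\|\bar\psi-\psi\|_1\le c\alpha^2,\qquad \|\nabla^k\bar p\|_{L^\infty(N)}+\|\nabla^k\bar\psi\|_1\le c_k\alpha^{1-k}.$$

Let $x_T$ denote the barycenter of a cell $T$. We make three successive replacements in $(q,\psi)$, each at a cost of $O(\alpha^2)$.

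First, we replace $\psi$ by $\bar\psi$, using $|q|\le2$.

Second, in the arguments of $\phi$ we replace $p_0$ by $\bar p$ and $\Pi_hp_0|_T$ by $\bar p(x_T)$. The arguments change by $O(\alpha^2)$. The values thus change by $O(\alpha)$, and only on a set $\{|p_0|\le c\alpha\}$, which has measure $O(\alpha)$.

Third, we replace $\int_T\bar\psi$ by $|T|\bar\psi(x_T)$. For every $x\in T$ we have $\sup_T|\nabla^2\bar\psi|\le c\alpha^{-n}\int_{B_{2\alpha}(x)}|\nabla^2\psi|$. By Taylor's formula the total cost is at most

$$ch^2\sum_T|T|\sup_T|\nabla^2\bar\psi|\le ch^2\|\nabla^2\psi\|_1.$$

With $f:=\phi(\bar p)\bar\psi\in C_c^\infty(N)$ we have obtained

$$(q,\psi)=\sum_T|T|f(x_T)-\int f+O(\alpha^2).$$

For $k\ge1$, the derivative $\nabla^k(\phi(\bar p))$ is bounded by $c\alpha^{-k}$ and vanishes outside $\{|\bar p|\le\alpha\}$, a set of measure $O(\alpha)$. Leibniz' rule gives $\|\nabla^mf\|_1\le c\alpha^{1-m}$. The barycenters form finitely many translates of $h\Lambda$. Poisson summation on each of them yields

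$$\Big|\sum_T|T|f(x_T)-\int f\Big|\le\sum_{\lambda\in\Lambda^*\setminus\{0\}}|\hat f(\lambda/h)|\le c\,h^m\alpha^{1-m}=c\,\alpha^2 .$$

Here $\Lambda^*$ is the dual lattice, and the sum converges because $m>n$. ∎

## 4 Lower bounds and an order barrier

We return to an arbitrary convex penalty $j$. Its *width* is

$$\sigma:=\min\{t\ge0:\ \nu([-t,t])\ge\tfrac12\}.$$

For the Tikhonov term, $\sigma=\alpha/2$. Put

$$\omega(\sigma,h):=\min\Big\{1,\ \sigma^2+\frac{h^2}{\sigma+h}\Big\}.$$

Distinguishing the cases $\sigma\ge h^{2/3}$ and $\sigma<h^{2/3}$ shows that $\omega(\sigma,h)\ge\frac12h^{4/3}$. Through Theorem 4.3, all constants are independent of $j$. One regular switching point suffices.

**Assumption 3.** The range of $S^*$ contains $C_c^\infty(D)$. There is $x_0\in D$ such that $p_0$ is of class $W^{2,\infty}$ near $x_0$, $p_0(x_0)=0$, and $\nabla p_0(x_0)\ne0$.

### 4.1 A family of meshes

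Let $\mathcal F(h,\rho)$ be the set of conforming simplicial meshes whose cells have diameter at most $h$ and contain a ball of radius $\rho h$. We fix $\rho>0$ and modify a given mesh $\mathcal T\in\mathcal F(h/2,\rho)$ near $x_0$. Throughout, $h$ is small.

Assume $x_0=0$, and write $\nabla p_0(0)=\gamma\xi$ with $\gamma>0$ and $|\xi|=1$. Choose $R$ such that $B_{5R}\Subset D$, $p_0\in W^{2,\infty}(B_{5R})$, and

$$\gamma/2\le\xi\cdot\nabla p_0\le|\nabla p_0|\le2\gamma\qquad\text{on }B_{5R}.$$

Fix $\psi\in C_c^\infty(B_{2R})$ and $\chi\in C_c^\infty(B_{4R})$ with values in $[0,1]$, such that $\psi=1$ on $B_R$ and $\chi=1$ on $B_{3R}$. The nodal interpolant $\chi_h$ of $\chi$ on $\mathcal T$ has a Lipschitz constant bounded in terms of $\rho$ and $\chi$. Hence there is $s_0\in(0,R/4]$, independent of $h$ and $\mathcal T$, with $s_0\operatorname{Lip}\chi_h\le\frac12$.

For $s\in I:=[-s_0,s_0]$, the map $x\mapsto x+s\chi_h(x)\xi$ is a bi-Lipschitz map of $D$ onto itself and is affine on each cell. It moves $\mathcal T$ to a conforming mesh. Let $\mathcal T^1$ and $\mathcal T^0$ consist of the cells of $\mathcal T$ contained in $B_{3R}$ and $B_{s_0/8}$, respectively. The cells of $\mathcal T^1$ are translated by $s\xi$, and their translates cover the support of $\psi$. On the translates of the cells of $\mathcal T^0$ we have $\psi=1$. Also, $\sum_{T\in\mathcal T^0}|T|\ge c$.

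Joining the barycenter of a simplex $T$ to its facets splits it into simplices $T_0,\dots,T_n$ of equal volume, and this preserves conformity. For $\mathcal M\subset\mathcal T^0$, let $\mathcal T_{s,\mathcal M}$ be the moved mesh in which the cells coming from $\mathcal M$ are split. All these meshes belong to $\mathcal F(h,\rho')$, with $\rho'>0$ depending only on $\rho$ and $n$.

For a cell or subcell $A$ of $\mathcal T^1$, let $\mu_A(s)$ be the mean of $p_0$ over $A+s\xi$. Then $\gamma/2\le\mu_A'\le2\gamma$ on $I$. Put $\sigma_1:=\gamma s_0/4$. Since $|p_0|\le\sigma_1$ on $B_{s_0/8}$, the range of $\mu_T$ contains $[-\sigma_1,\sigma_1]$ for every $T\in\mathcal T^0$. The same argument along the segments $x+I\xi$, $x\in B_{s_0/8}$, shows

$$|\{x\in B_R:\ t_1<p_0(x)<t_2\}|\ge c\,(t_2-t_1)\qquad\text{for }-\sigma_1\le t_1<t_2\le\sigma_1. \tag{4.1}$$

The effect of splitting a cell $T\in\mathcal T^0$ is measured by

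$$Q_T(s):=\frac1{n+1}\sum_{i=0}^n\phi(\mu_{T_i}(s))-\phi(\mu_T(s)).$$

**Lemma 4.1.** *There is $\sigma_0\in(0,\sigma_1]$ such that, whenever $\sigma+h\le\sigma_0$ and $T\in\mathcal T^0$,*

$$\int_I|Q_T(s)|\,ds\ge c\,\frac{h^2}{\sigma+h}.$$

*Proof.* Write $\mu:=\mu_T$ and $d_i:=\mu_{T_i}-\mu$. Then $\sum_id_i=0$ and $|d_i'|\le Ch$. Let $a_i$ be the vertex of $T$ that does not belong to $T_i$. The barycenter of $T_i$ is $x_T+(x_T-a_i)/(n+1)$, so

$$d_i(s)=\frac1{n+1}\nabla p_0(x_T+s\xi)\cdot(x_T-a_i)+O(h^2).$$

The width of $T$ in any direction is at least $\rho h$. Hence $c_1h\le\max_i|d_i(s)|\le c_2h$ on $I$.

Consider the gap in Jensen's inequality,

$$G(s):=\frac1{n+1}\sum_i\Phi(\mu(s)+d_i(s))-\Phi(\mu(s))=\int k_s(\mu(s)-\tau)\,d\nu(\tau),$$

where $k_s(t):=\frac1{n+1}\sum_i|t+d_i(s)|-|t|$. We have $0\le k_s\le c_2h$, and $k_s(t)=0$ for $|t|\ge c_2h$. Moreover, $k_s$ has Lipschitz constant at most $2$, and $k_s(0)\ge c_1h/(n+1)$. With $c_3:=c_1/(4n+4)$ it follows that

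$$2c_3h\,\nu([\mu-c_3h,\mu+c_3h])\le G\le c_2h\,\nu([\mu-c_2h,\mu+c_2h]).$$

The interval $[-\sigma,\sigma]$ has $\nu$-measure at least $\frac12$ and lies in the range of $\mu$. It can be covered by at most $1+\sigma/(c_3h)$ closed intervals of length $2c_3h$ with centers in $[-\sigma,\sigma]$. Thus $\max_IG\ge ch^2/(\sigma+h)$. The upper bound for $G$, together with $\mu'\ge\gamma/2$ and Fubini's theorem, gives $\int_IG\le Ch^2$. Hence $\min_IG\le Ch^2$.

The function $G$ is Lipschitz continuous. Using $\sum_id_i'=0$, we find almost everywhere

$$G'=\mu'Q_T+\frac1{n+1}\sum_i\big(\phi(\mu+d_i)-\phi(\mu)\big)\,d_i'.$$

For every $\eta>0$,

$$\int_{\mathbb R}\big(\phi(t+\eta)-\phi(t-\eta)\big)\,dt=4\eta. \tag{4.2}$$

Taking $\eta=c_2h$, we see that the sum in $G'$ has norm at most $Ch^2$ in $L^1(I)$. Consequently,

$$2\gamma\int_I|Q_T|\ge\max_IG-\min_IG-Ch^2\ge c\,\frac{h^2}{\sigma+h}-Ch^2.$$

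The last term is absorbed if $\sigma_0$ is small. ∎

### 4.2 The lower bound

For a discrete solution put

$$\mathcal N_h:=\|p_h-p_0\|_\infty+|(u_h-u_0,\psi)|+(u_h-u_0,\psi p_0).$$

The last term is nonnegative, since $(u_h-u_0)p_0\ge0$ pointwise.

**Lemma 4.2.** *Let Assumption 3 hold. For small $h$ and every penalty $j$ there are $s$ and $\mathcal M$ such that every solution on $\mathcal T_{s,\mathcal M}$ satisfies $\mathcal N_h\ge c\,\omega(\sigma,h)$.*

*Proof.* Suppose that on each mesh $\mathcal T_{s,\mathcal M}$ some solution has $\mathcal N_h<E$. It suffices to show that $E\ge c\,\omega(\sigma,h)$.

*Step 1: the mesh term.* Define

$$W(s):=\sum_A|A|\,\big(\phi(\mu_A(s)+E)-\phi(\mu_A(s)-E)\big),$$

where $A$ runs over the cells of $\mathcal T^1$ and the subcells of the cells of $\mathcal T^0$. By (4.2), $\int_IW\le CE$. Let $\Pi_{s,\mathcal M}$ be the averaging operator of $\mathcal T_{s,\mathcal M}$. From (1.4) and $\mathcal N_h<E$ we get

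$$|(u_0+\phi(\Pi_{s,\mathcal M}\,p_0),\psi)|\le E+W(s). \tag{4.3}$$

Comparing $\mathcal M$ with the empty set gives

$$\Big|\sum_{T\in\mathcal M}|T|\,Q_T(s)\Big|\le2E+2W(s).$$

For fixed $s$, apply this once to the cells with $Q_T(s)>0$ and once to those with $Q_T(s)<0$. We obtain $\sum_{T\in\mathcal T^0}|T||Q_T(s)|\le4E+4W(s)$. Integration over $I$ and Lemma 4.1 yield

$$E\ge c\,\frac{h^2}{\sigma+h}\qquad\text{if }\sigma+h\le\sigma_0. \tag{4.4}$$

*Step 2: the regularization term.* Put $t:=\frac12\min(\sigma,\sigma_0)$. We claim that

$$E\ge c\,t^2\qquad\text{if }t\ge8\gamma h. \tag{4.5}$$

This is clear if $E>t/4$, so let $E\le t/4$. Since $t<\sigma$, one of the half-lines $(t,\infty)$ and $(-\infty,-t)$ has $\nu$-measure greater than $\frac14$. The two cases are symmetric, and we treat the first. Then $\phi(t)\le\frac12$.

Take the solution on $\mathcal T_{0,\emptyset}$. On the set $\{x\in B_R:\ t/4<p_0(x)<t/2\}$ we have

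$$\Pi_hp_h<t/2+2\gamma h+E\le t.$$

There (1.3) gives $u_h\ge-\frac12$, while $u_0=-1$. By (4.1), $E>(u_h-u_0,\psi p_0)\ge ct^2$.

*Step 3: conclusion.* If $\sigma\ge\sigma_0/2$, then (4.5) gives $E\ge c$ for small $h$. Otherwise (4.4) applies. In that case either $\sigma\ge16\gamma h$, and (4.5) gives $E\ge c\sigma^2$, or $\sigma^2\le Ch^2\le CE$ by (4.4). ∎

**Theorem 4.3.** *Let Assumption 3 hold and let $\rho>0$. There are $\rho',c,h_0>0$ with the following property. Let $h\le h_0$ and $\mathcal T\in\mathcal F(h/2,\rho)$, and let (1.2) hold for all meshes in $\mathcal F(h,\rho')$. Then for every convex continuous penalty $j$ there is a mesh in $\mathcal F(h,\rho')$, equal to $\mathcal T$ outside a fixed ball compactly contained in $D$, on which*

$$\|y_0-y_h\|_Y+\delta(h)\ \ge\ c\,\omega(\sigma,h)\ \ge\ \frac c2\,h^{4/3}.$$

*Proof.* Let $v:=u_h-u_0$, and choose $\zeta\in Y$ with $S^*\zeta=\psi$. Then

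$$\|p_h-p_0\|_\infty\le\delta(h)+C\|Sv\|_Y,\qquad (v,\psi)=(Sv,\zeta)_Y,$$

$$(v,\psi p_0)\le(v,p_0)=(Sv,y_0-z)_Y.$$

Hence $\mathcal N_h\le C(\|y_0-y_h\|_Y+\delta(h))$, and Lemma 4.2 applies. ∎

For $j=0$ the lower bound is $ch$. The penalty may depend on $h$, on the data, and even on the exact solution, but it is fixed before the final mesh. The theorem therefore does not cover a-posteriori parameter choices.

The centering of the Tikhonov term cannot be dropped.

**Corollary 4.4.** *Let Assumptions 2 and 3 hold, fix $\beta\ne0$, and let $j(u)=\frac\alpha2(u-\beta)^2$. Then Theorem 4.3 holds with the lower bound $c\,h$, uniformly in $\alpha\ge0$.*

*Proof.* The case $\alpha=0$ is covered above. For $\alpha>0$ we have $\phi(t)=\operatorname{proj}_{[-1,1]}(t/\alpha-\beta)$ and $\alpha/2\le\sigma\le(1+|\beta|)\alpha$. Let $E$ be as in the proof of Lemma 4.2. Since $E\ge c\,\omega(\sigma,h)$, only small $\alpha$ need be considered, and then $\alpha^2+h^2/(\alpha+h)\le CE$.

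The proofs of Lemmas 2.2 and 2.3 apply to $p_0-\alpha\beta$ with uniform constants. They give

$$|(\phi(\Pi_{s,\emptyset}\,p_0)-\operatorname{sign}(p_0-\alpha\beta),\psi)|\le CE.$$

Choose $s$ with $W(s)\le CE$. Then (4.1) and (4.3) imply

$$c\,\alpha|\beta|\le|(\operatorname{sign}(p_0-\alpha\beta)-\operatorname{sign}p_0,\psi)|\le CE.$$

Thus $E\ge c(\alpha+h^2/(\alpha+h))\ge ch$, and we conclude as in Theorem 4.3. ∎

For the bounds $0\le u\le1$, for example, the gain in order occurs for the penalty $\frac\alpha2(u-\frac12)^2$, but not for $\frac\alpha2u^2$.

## 5 Application to the Poisson equation

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polyhedral domain containing $D$, and let $Y=L^2(\Omega)$. The state $y=Su$ solves

$$-\Delta y=\mathbf 1_Du\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega.$$

By $H^2$-regularity, $S^*$ maps $Y$ boundedly into $H^2(D)\subset X$. We define $S_h$ by linear finite elements on quasi-uniform triangulations of $\Omega$ that resolve $D$. The controls are constant on the cells in $D$.

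Suppose that $z\in L^\infty(\Omega)$, and that either $D\Subset\Omega$ or $D=\Omega=(0,1)^2$. Then one can take

$$\delta(h)=c_\epsilon h^{2-\epsilon}\qquad\text{for every }\epsilon>0. \tag{5.1}$$

Indeed, $\|S-S_h\|\le ch^2$, and $S_h^*:Y\to L^\infty(D)$ is uniformly bounded. It remains to estimate $v-v_h$ on $D$, where $v=(-\Delta)^{-1}(Su-z)$ and $v_h$ is its Ritz projection. Let $I_h$ denote nodal interpolation. For $D\Subset D'\Subset\Omega$, the interior estimate of [9] gives

$$\|v-v_h\|_{L^\infty(D)}\le c\big(|\log h|\,\|v-I_hv\|_{L^\infty(D')}+\|v-v_h\|_{L^2(\Omega)}\big).$$

For the square, this holds with $D=D'=\Omega$ by [8]. In both cases $v$ is bounded in $W^{2,r}(D')$ for every $r<\infty$, uniformly in $u\in U_{ad}$. This proves (5.1).

### 5.1 Sharp rates for a regular switching surface

**Theorem 5.1.** *Let $D\Subset\Omega$ and $z\in H^2(\Omega)$. Suppose that $\emptyset\ne\Gamma\subset D$ and $\nabla p_0\ne0$ on $\Gamma$. For small $h$ the following statements hold.*

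1. *For the Tikhonov term with $0\le\alpha\le t_0$, on every quasi-uniform family of meshes,*
$$\mathcal E_h\le c\Big(\alpha^2+\frac{h^2}{\alpha+h}\Big).$$
2. *For any convex continuous penalties $j_h$, with widths $\sigma_h$, there is a quasi-uniform family on which*
$$\min\big\{\|y_0-y_h\|_Y,\ \|p_0-p_h\|_\infty\big\}\ge c\,\omega(\sigma_h,h).$$
3. *For the Tikhonov term with $\alpha=O(h)$, including $\alpha=0$, the family in statement 2 also satisfies $\|u_0-\tilde u_h\|_1\ge c\,h$.*

*Proof.* Interior regularity gives $p_0\in H^4(D)\subset C^2(\bar D)$, so Assumption 2 holds. Assumption 3 holds because $\psi=S^*(-\Delta\psi)$ for all $\psi\in C_c^\infty(D)$. By (5.1) we may take $\delta(h)=ch^{3/2}$, which is $o(h^{4/3})$. Statement 1 now follows from Theorem 2.4.

For statement 2, take the meshes of Lemma 4.2, left unchanged outside $D$. The bound for the state follows from the proof of Theorem 4.3. Every $g\in H^4(D)$ with compact support satisfies $g=K\Delta^2g$, so that

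$$|(u_h-u_0,g)|\le\big(\|p_h-p_0\|_\infty+\delta(h)\big)\,\|\Delta^2g\|_1.$$

Taking $g=\psi$ and $g=\psi p_0$ gives $\mathcal N_h\le C(\|p_h-p_0\|_\infty+\delta(h))$. This proves the bound for the adjoint state.

For statement 3, put $v:=u_h-u_0$ and $e:=Kv$. Statements 1 and 2 and the embedding $H^2\subset C^{0,1/2}$ give

$$ch\le\|Sv\|_Y\le Ch,\qquad \|p_h-p_0\|_\infty+\|e\|_{C^{0,1/2}(\bar D)}\le Ch.$$

Near the compact $C^2$-surface $\Gamma$ we use the coordinates $x=a+t\,\mathbf n(a)$, where $a\in\Gamma$ and $\mathbf n=\nabla p_0/|\nabla p_0|$. Their Jacobian is bounded above and away from zero. Choose $M$ so large that $\|e\|_\infty\le LMh$ and that $v$ vanishes outside the tube $|t|\le Mh$. The latter is possible by (1.3), since $|p_0|\ge c\operatorname{dist}(\cdot,\Gamma)$ on $D$. In this tube,

$$|e(x)-e(a)|+|p_h(x)-p_0(x)-e(a)|\le Ch^{3/2}.$$

It follows that

$$ch^2\le\|Sv\|_Y^2=(e,v)\le Ch\big(\|e\|_{L^1(\Gamma)}+h^{3/2}\big),$$

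and hence $\|e\|_{L^1(\Gamma)}\ge ch$.

In the tube, $p_0$ has the sign of $t$, and $|p_0|\le L|t|$. Thus $p_h$ and $p_0$ have opposite signs whenever $t\,e(a)<0$ and $L|t|<|e(a)|-Ch^{3/2}$. Integration over these points gives

$$\|u_0-\tilde u_h\|_1\ge c\|e\|_{L^1(\Gamma)}-Ch^{3/2}\ge ch. \qquad ∎$$

Statement 3 shows that post-processing alone does not raise the worst-case order of the control.

The hypotheses are easily realized. Take $p\in C^\infty(\bar\Omega)$ that vanishes on $\partial\Omega$, changes sign in $D$, has no zero on $\partial D$, and has nonzero gradient at its zeros in $D$. For $z:=-S(\operatorname{sign}p)+\Delta p$, the optimal adjoint state is $p_0=p|_D$.

### 5.2 A test problem with degenerate switching

The example in [13, Section 5.3] has $D=\Omega=(0,1)^2$. With $e_{kl}(x):=\sin(2k\pi x_1)\sin(2l\pi x_2)$, it is given in the form (P) by

$$u_0=\operatorname{sign}e_{11},\qquad z=Su_0+e_{11},\qquad p_0=-\frac{e_{11}}{8\pi^2}.$$

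Assumption 2 fails, since the switching lines cross and $p_0$ vanishes on $\partial D$. For the adjoint state and the post-processed control, this costs only an arbitrarily small power of $h$.

**Proposition 5.2.** *For this problem, use the Tikhonov term with $\alpha=h^{2/3}$. On every quasi-uniform family of meshes and for every $\epsilon>0$,*

$$\|p_0-p_h\|_\infty+\|u_0-\tilde u_h\|_1\le c_\epsilon\,h^{4/3-\epsilon}.$$

*Proof.* Under Lebesgue measure, $e_{11}$ is the product of two independent variables with the arcsine distribution. Its density at $0<|t|<1$ is

$$\frac2{\pi^2}\int_{|t|}^1\frac{dx}{\sqrt{(1-x^2)(x^2-t^2)}}\le c\,\big(1+\big|\log|t|\big|\big).$$

Hence Assumption 1 holds for every $\kappa<1$.

The function $b$ from (2.1) is odd under each reflection $x_i\mapsto1-x_i$. Its sine series therefore has the form $b=\sum_{k,l\ge1}b_{kl}e_{kl}$, with $b_{kl}=4(b,e_{kl})$. On the set $\{|p_0|\le\alpha\}$, outside of which $b$ vanishes,

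$$|e_{kl}|\le\min(1,\,kl\,|e_{11}|)\le c\,(kl\alpha)^\kappa.$$

This set has measure at most $c\alpha^\kappa$, so $|b_{kl}|\le c(kl)^\kappa\alpha^{2\kappa}$. Since $Ke_{kl}=(4\pi^2(k^2+l^2))^{-2}e_{kl}$ and $\kappa<1$,

$$\|Kb\|_\infty\le c\,\alpha^{2\kappa}\sum_{k,l\ge1}\frac{(kl)^\kappa}{(k^2+l^2)^2}\le c\,\alpha^{2\kappa}.$$

Lemma 2.2 and (2.2) give $\|Kq\|_\infty\le ch^{1+\kappa}/\alpha$. In view of (5.1), Lemma 2.1 applies with $\eta=Ch^{4\kappa/3}$. The claim follows by taking $\kappa$ close to one. ∎

## 6 Conclusion

For piecewise constant controls and a regular switching surface, the unregularized scheme is not the best one available. A centered Tikhonov term introduces an error of order $\alpha^2$ and reduces the mesh error from $h$ to $h^2/(\alpha+h)$. In the setting of Theorem 5.1, the choice $\alpha=h^{2/3}$ raises the worst-case order of the state, the adjoint state, and the post-processed control from $1$ to at least $4/3$. For the state and the adjoint state, no a-priori choice of a convex pointwise penalty does better on all quasi-uniform meshes. On meshes that are periodic near the switching surface, smooth profiles come arbitrarily close to second order.
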